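# A Short Proof of the Risk Bounds for Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Tao (2013) bounded the uniform gap between empirical and expected risks for samples drawn from a Lévy process at different times. Their argument rests on a deviation inequality for infinitely divisible distributions, which in turn rests on a covariance representation. In this paper, we prove their main theorem without either tool. We first bound a hyperbolic cosine moment by an elementary inequality for two vectors. We then separate this moment from the random covering number by the Cauchy–Schwarz inequality. The resulting bound has three times the original exponent and only the square root of the expected covering number. It needs neither bounded functions nor a minimum sample size. As in the original proof, the samples are independent and the functions are Lipschitz, and we show that the theorem fails without either assumption. We also obtain the Bennett-type version of the theorem, after a necessary correction of its variance constant.

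**Keywords:** Lévy process, risk bound, covering number, symmetrization, hyperbolic cosine

## 1. Introduction

A risk bound controls the gap between empirical and expected risks over a whole function class. The classical proofs introduce a second sample, replace the class by a finite cover, and apply a tail inequality to each member of the cover (Pollard, 1984; van der Vaart and Wellner, 1996).

Zhang and Tao (2011) followed this route for i.i.d. samples from an infinitely divisible distribution. Zhang and Tao (2013), cited below as ZT, extended it to samples whose distributions are those of a Lévy process at different times. Their main result is ZT Theorem 11, and ZT Theorem 12 is its explicit form for bounded jumps. The tail inequality they use is taken from Houdré (2002) and from the covariance representation of Houdré et al. (1998). It is combined with a symmetrization theorem based on Chebyshev's inequality, a covering argument, and a final step that undoes the symmetrization. We know of no other proof.

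That final step has a gap. In ZT (29), a tail inequality for a fixed function is applied to the members of a cover chosen after seeing the sample. The argument below never takes this step.

Our tools have precedents. The hyperbolic cosine of a Hilbert space norm was used by Pinelis and Sakhanenko (1986) and Pinelis (1994), and our inequality (9) is a symmetric form of their device. Kontorovich (2013) controlled Lipschitz functions through the hyperbolic cosine of the distance between a point and an independent copy. Symmetrization by Jensen's inequality is standard (van der Vaart and Wellner, 1996, Section 2.3). Li et al. (2026, Lemma 21), for example, combine it with a cover for bounded classes whose entropy has a deterministic bound. The last optimization is the one in Houdré (2002). Our contribution is to assemble these tools into a short and complete proof.

### 1.1 Overview of Main Results

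The proof has two ingredients. Theorem 2 bounds $\mathrm E\cosh(\theta\|Z_t-Z_t'\|)$ for independent copies $Z_t,Z_t'$. Theorem 3 bounds an exponential moment of the uniform deviation by these quantities and the expected covering number. Markov's inequality then gives Theorem 4, which implies ZT Theorem 11 with its printed constants. No concentration inequality and no lemma of ZT is assumed.

Two qualifications are needed, and Proposition 6 shows that no proof can avoid them. First, ZT call their samples time-dependent, but their proof treats them as independent with time-dependent distributions. We do the same, since the theorem is false for observations along one path. Second, ZT Theorem 12 is false in general as printed. Theorem 5 proves it with a corrected variance constant.

### 1.2 Organization of the Paper

Section 2 describes the learning problem, and Section 3 recalls two textbook facts. Section 4 states the two ingredients, and Section 5 states the risk bounds. Section 6 examines the assumptions, and Section 7 concludes. Appendices A and B contain the entire proof of the risk bounds, and Appendix C contains the counterexamples.

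## 2. Problem Setup

Let $\{Z_t\}_{t\ge0}$ be a Lévy process in $\mathbb R^K$, let $P_t$ be the distribution of $Z_t$, and let $\|\cdot\|$ be the Euclidean norm. Fix $0\le T_1<T_2$ and times $t_1,\dots,t_N\in[T_1,T_2]$ with $S:=\sum_n t_n>0$. The sample $X_1,\dots,X_N$ and the ghost sample $X_1',\dots,X_N'$ satisfy $X_n,X_n'\sim P_{t_n}$.

For $f$ in a nonempty class $\mathcal F$ of real functions on $\mathbb R^K$, write
$$
\mathrm E_tf:=\int f\,dP_t,\qquad
\mathrm Ef:=\frac1{T_2-T_1}\int_{T_1}^{T_2}\mathrm E_tf\,dt,\qquad
\mathrm E_Nf:=\frac1N\sum_{n=1}^Nf(X_n).
$$
The expected risk $\mathrm Ef$ is an average of the $\mathrm E_tf$, so
$$
\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|\ \le\ \Delta:=\sup_{f\in\mathcal F,\ t\in[T_1,T_2]}|\mathrm E_tf-\mathrm E_Nf|. \tag{1}
$$
It therefore suffices to bound the tail of $\Delta$.

## 3. Lévy Processes

Let $(\mathbf a_1,\mathbf A_1,\nu_1)$ be the characteristic triplet of the process, with $\mathbf A_1$ positive semidefinite. If $Z_t'$ is an independent copy of $Z_t$, the Lévy–Khintchine formula (Sato, 1999, Theorem 8.1) gives
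$$
\mathrm Ee^{i\langle v,Z_t-Z_t'\rangle}=\big|\mathrm Ee^{i\langle v,Z_t\rangle}\big|^2
=\exp\Big\{-t\langle v,\mathbf A_1v\rangle+2t\int(\cos\langle v,u\rangle-1)\,\nu_1(du)\Big\}. \tag{2}
$$

For $t,\theta>0$, the moment $\mathrm Ee^{\theta\|Z_t\|}$ is finite if and only if $\int_{\|u\|>1}e^{\theta\|u\|}\nu_1(du)$ is finite (Sato, 1999, Theorem 25.3). We use this second fact only to see that the quantities below are well defined.

## 4. Moment Inequality and Symmetrization Inequality

This section fixes the notation and states the two ingredients of the proof.

### 4.1 Preliminaries

#### 4.1.1 Notations

As in ZT, with the constants $\lambda,\pi>0$ of Section 4.1.2, put
$$
\begin{aligned}
\Sigma_N^{(*)}&:=\sup_{t\in[T_1,T_2]}\frac1N\sum_{n=1}^N\sup_{f\in\mathcal F}|\mathrm E_{t_n}f-\mathrm E_tf|,\\
\varphi(\alpha)&:=S\Big(\lambda^2\pi K^2\alpha+\int\lambda\|u\|\big(e^{\lambda\alpha\|u\|}-1\big)\nu_1(du)\Big),\\
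M&:=\sup\{\theta\ge0:\mathrm Ee^{\theta\|Z_1\|}<\infty\},\\
V&:=\int\|u\|^2\nu_1(du),\qquad \Gamma(y):=y-(1+y)\ln(1+y).
\end{aligned}
$$
On $[0,M/\lambda)$ the function $\varphi$ is finite, continuous and strictly increasing, with $\varphi(0)=0$. We also use
$$
\begin{aligned}
\kappa(\alpha)&:=\tfrac12\lambda^2\alpha^2\operatorname{tr}\mathbf A_1+\int\big(\cosh(\lambda\alpha\|u\|)-1\big)\nu_1(du),\\
D&:=\sup_{f\in\mathcal F}\Big|\sum_{n=1}^N\big(f(X_n)-\mathrm E_{t_n}f\big)\Big|.
\end{aligned}
$$

**Definition 1** *The covering number $\mathcal N_r$ is the least size of a set $\Lambda$ of real functions such that every $f\in\mathcal F$ has some $h\in\Lambda$ with*
$$
\frac1{2N}\sum_{n=1}^N\big(|f(X_n)-h(X_n)|+|f(X_n')-h(X_n')|\big)\le r.
$$

This is $\mathcal N(\mathcal F,r,\ell_1(\mathbf Z_1^{2N}))$ in ZT. Requiring $\Lambda\subset\mathcal F$, or strict inequality, can only increase it, so our bounds hold under those conventions too. The proofs apply to any measurable majorant of $\mathcal N_r$, so $\mathrm E\mathcal N_r$ may be read as an outer expectation.

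#### 4.1.2 Conditions

The following three conditions are all in force in ZT's proof of their Theorem 11.

- **(I)** The $2N$ vectors $X_n,X_n'$ are independent. ZT use this in Section 4.2 and in (23) and (26).
- **(L)** $|f(z)-f(z')|\le\lambda\|z-z'\|$ for all $f\in\mathcal F$ and all $z,z'$. This is the standing assumption of ZT Section 4.1.1, repeated in their Appendix B.
- **(E)** $M>0$. This is a hypothesis of the theorem itself.

For the remaining conditions we keep ZT's labels.

- **(C1)** The partial derivatives of each $f\in\mathcal F$ exist and are at most $\lambda$ in absolute value. We shall not need this.
- **(C2)** The entries of $\mathbf A_1$ are at most $\pi$ in absolute value. In particular, $\operatorname{tr}\mathbf A_1\le\pi K$.
- **(C3)** The measure $\nu_1$ is supported in $\{\|u\|\le R\}$, where $0<R<\infty$. This implies (E).

### 4.2 Moment Inequality

The next result takes the place of the deviation inequality, ZT Theorem 6.

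**Theorem 2** *If $Z_t'$ is an independent copy of $Z_t$, then for all $\alpha>0$ with $\kappa(\alpha)<\infty$,*
$$
\mathrm E\cosh\big(\lambda\alpha\|Z_t-Z_t'\|\big)\le e^{2t\kappa(\alpha)}. \tag{3}
$$

A deviation inequality must handle every Lipschitz function. Inequality (3) concerns one explicit function of a symmetric vector, which is why its proof is elementary.

### 4.3 Symmetrization Inequality

**Theorem 3** *Assume (I), (L) and (E). For all $\alpha,r>0$,*
$$
\mathrm Ee^{\alpha D/2}\le e^{\alpha Nr}\Big(2\,\mathrm E\mathcal N_r\prod_{n=1}^N\mathrm E\cosh\big(\lambda\alpha\|X_n-X_n'\|\big)\Big)^{1/2}. \tag{4}
$$

Passing from $Z_t$ to $Z_t-Z_t'$ produces the factor 2 in the exponent of (3). The square root in (4) removes exactly that factor.

## 5. Risk Bounds for Lévy Processes

Combining the two inequalities gives the main result.

**Theorem 4** *Assume (I), (L), (E) and (C2). Let $\xi'=\xi-\Sigma_N^{(*)}$ satisfy $0<N\xi'/8<\varphi((M/\lambda)^-)$. Then*
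$$
\Pr\Big\{\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|>\xi\Big\}\le\Pr\{\Delta>\xi\}
\le\sqrt{2\,\mathrm E\mathcal N_{\xi'/8}}\ \exp\Big\{-3\int_0^{N\xi'/8}\varphi^{-1}(s)\,ds\Big\}. \tag{5}
$$

ZT Theorem 11 further assumes (C1), a common range $[a,b]$ for $\mathcal F$, and $N\ge8(b-a)^2/(\xi')^2$. For the same values of $\xi$, it asserts
$$
\Pr\Big\{\sup_{f\in\mathcal F}\tfrac12|\mathrm Ef-\mathrm E_Nf|>\xi\Big\}\le\Pr\{\Delta>\xi\}
\le8\,\mathrm E\mathcal N_{\xi'/8}\ \exp\Big\{-\int_0^{N\xi'/8}\varphi^{-1}(s)\,ds\Big\}. \tag{6}
$$
Covering numbers are at least 1, so (5) implies (6).

For bounded jumps, the same argument gives an explicit exponent.

**Theorem 5** *Assume (I), (L) and (C3), and let $w>0$ satisfy $w\ge\lambda^2(\operatorname{tr}\mathbf A_1+V)$. Whenever $\xi'=\xi-\Sigma_N^{(*)}>0$,*
$$
\Pr\{\Delta>\xi\}\le\sqrt{2\,\mathrm E\mathcal N_{\xi'/8}}\ \exp\Big\{\frac{3NT_2w}{(\lambda R)^2}\,\Gamma\Big(\frac{\lambda R\xi'}{8T_2w}\Big)\Big\}. \tag{7}
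$$

ZT Theorem 12 has the larger prefactor $8\,\mathrm E\mathcal N_{\xi'/8}$. It also has $T_1$ in place of $3T_2$ in front of $\Gamma$, which is weaker because $\Gamma\le0$. Its variance constant is
$$
w_0=\lambda^2\pi K^2\alpha_0+V,
$$
where $\alpha_0>0$ (their $\alpha$) is left unspecified. Under (C2), Theorem 5 gives their bound as printed when $\alpha_0\ge1/K$ and $\lambda\le1$. It gives it for $\alpha_0\ge1/K$ and every $\lambda$ once $V$ is replaced by $\lambda^2V$.

## 6. Analysis of the Conditions

Conditions (I) and (L) are not repeated in the wording of ZT Theorem 11, and we have changed a constant in ZT Theorem 12. The following result explains why.

**Proposition 6** *Even when $\mathcal F$ consists of one smooth function with range $[a,b]$, and $N\ge8(b-a)^2/(\xi')^2$:*

1. *the bound (6) can fail if the sample is read from a single path;*
2. *under (I), the bound (6) can fail if (L) is replaced by (C1) with the same $\lambda$;*
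3. *under (I) and (L), ZT Theorem 12 can fail for large $\lambda$, whatever the value of $\alpha_0$;*
4. *under (I) and (L), ZT Theorem 12 can fail for $\lambda=1$ and small $\alpha_0$.*

Condition (C1) does imply (L) with constant $\lambda\sqrt K$. Hence Theorems 4 and 5 apply, with that constant, to a class known only to satisfy (C1).

## 7. Conclusion

The risk bound of Zhang and Tao follows from an inequality for two Euclidean vectors, one symmetrization, and the Cauchy–Schwarz inequality. The structure of the process enters only through (3). The same proof therefore applies to other independent samples for which that moment can be bounded.

## Appendix A. Proofs of Theorems 2 & 3

**Proof of Theorem 2.** The function $g(s)=\cosh\sqrt s=\sum_k s^k/(2k)!$ is convex on $[0,\infty)$. Hence $g(p+q)+g(p-q)$ is nondecreasing in $|q|$ for $|q|\le p$. Take $p=\|x\|^2+\|y\|^2$, and compare $q=2\langle x,y\rangle$ with $q=2\|x\|\|y\|$. This gives
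$$
\begin{aligned}
\cosh\|x+y\|+\cosh\|x-y\|&\le\cosh(\|x\|+\|y\|)+\cosh(\|x\|-\|y\|)\\
&=2\cosh\|x\|\cosh\|y\|.
\end{aligned}\tag{8}
$$
Put $\theta=\lambda\alpha$ and $c(X)=\mathrm E\cosh(\theta\|X\|)$. If $X,Y$ are independent and $Y$ is symmetric, then $c(X+Y)=c(X-Y)$, so (8) yields
$$
c(X+Y)\le c(X)\,c(Y). \tag{9}
$$

Write $2t\mathbf A_1=\sum_{k=1}^K v_kv_k^{T}$, and let $G=\sum_k\gamma_kv_k$ with independent standard normal $\gamma_k$. By (9),
$$
c(G)\le\prod_ke^{\theta^2\|v_k\|^2/2}=e^{t\theta^2\operatorname{tr}\mathbf A_1}.
$$

For $\delta>0$, let $m=\nu_1\{\|u\|>\delta\}$, and let $U$ have distribution $\nu_1/m$ restricted to that set. Let $J_\delta$, independent of $G$, be the sum of a Poisson$(2tm)$ number of independent copies of $U$, each with an independent fair sign. If $m=0$, put $J_\delta=0$. Conditioning on the number of terms and using (9),
$$
c(J_\delta)\le\sum_{j\ge0}e^{-2tm}\frac{(2tm)^j}{j!}c(U)^j
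=\exp\Big\{2t\int_{\|u\|>\delta}\big(\cosh(\theta\|u\|)-1\big)\nu_1(du)\Big\}.
$$

One more use of (9) gives $c(G+J_\delta)\le e^{2t\kappa(\alpha)}$. The characteristic function of $G+J_\delta$ is (2) with the integral restricted to $\|u\|>\delta$. So $G+J_\delta$ converges in distribution to $Z_t-Z_t'$ as $\delta\to0$, and Fatou's lemma gives (3). ∎

**Proof of Theorem 3.** We may assume $\mathrm E\mathcal N_r<\infty$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs, independent of both samples, and put
$$
d_n(f)=f(X_n)-f(X_n'),\qquad \rho_n=\lambda\|X_n-X_n'\|,\qquad W=\sup_{f\in\mathcal F}\Big|\sum_n\varepsilon_nd_n(f)\Big|.
$$
Averaging $d_n(f)$ over the ghost sample gives $f(X_n)-\mathrm E_{t_n}f$. By (I), exchanging any $X_n$ with $X_n'$ preserves the joint distribution. Jensen's inequality therefore gives
$$
\mathrm Ee^{\alpha D/2}\le\mathrm E\exp\Big\{\frac\alpha2\sup_{f\in\mathcal F}\Big|\sum_nd_n(f)\Big|\Big\}=\mathrm Ee^{\alpha W/2}. \tag{10}
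$$

Fix both samples and a cover $\Lambda$ of size $\mathcal N_r$. For $h\in\Lambda$, let $b_n(h)$ be the point of $[-\rho_n,\rho_n]$ nearest to $d_n(h)$. By (L), this interval contains $d_n(f)$ for every $f\in\mathcal F$. So each $f$ has some $h\in\Lambda$ with
$$
\sum_n|d_n(f)-b_n(h)|\le\sum_n|d_n(f)-d_n(h)|\le2Nr.
$$
Thus $W\le2Nr+\max_h|\sum_n\varepsilon_nb_n(h)|$. Using $e^{|s|}\le e^s+e^{-s}$ and averaging over the signs alone,
$$
\mathrm E_\varepsilon e^{\alpha W}\le2e^{2\alpha Nr}\sum_{h\in\Lambda}\prod_n\cosh(\alpha b_n(h))\le2e^{2\alpha Nr}\,\mathcal N_r\prod_n\cosh(\alpha\rho_n).
$$

The $\rho_n$ are independent, so the Cauchy–Schwarz inequality gives
$$
\big(\mathrm Ee^{\alpha W/2}\big)^2\le\mathrm E\mathcal N_r\cdot\mathrm E\frac{e^{\alpha W}}{\mathcal N_r}\le2e^{2\alpha Nr}\,\mathrm E\mathcal N_r\prod_n\mathrm E\cosh(\alpha\rho_n).
$$
Together with (10), this is (4). ∎

## Appendix B. Proofs of Theorems 4 & 5

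Put $r=\xi'/8$ and $x=Nr$. The triangle inequality gives $\Delta\le\Sigma_N^{(*)}+D/N$, so $\Delta>\xi$ implies $D/2>4x$. By Markov's inequality, (4), (3) and $\kappa\ge0$, for every $\alpha>0$ with $\kappa(\alpha)<\infty$,
$$
\Pr\{\Delta>\xi\}\le\sqrt{2\,\mathrm E\mathcal N_r}\ e^{S\kappa(\alpha)-3\alpha x}\le\sqrt{2\,\mathrm E\mathcal N_r}\ e^{3(S\kappa(\alpha)-\alpha x)}. \tag{11}
$$
Only the choice of $\alpha$ remains.

**Proof of Theorem 4.** Take $\alpha=\varphi^{-1}(x)$. Since $\operatorname{tr}\mathbf A_1\le\pi K^2$ and $\cosh s-1\le e^s-1-s$ for $s\ge0$,
$$
\begin{aligned}
S\kappa(\alpha)&\le S\Big(\tfrac12\lambda^2\pi K^2\alpha^2+\int\big(e^{\lambda\alpha\|u\|}-1-\lambda\alpha\|u\|\big)\nu_1(du)\Big)\\
&=\int_0^\alpha\varphi(s)\,ds=\alpha x-\int_0^x\varphi^{-1}(s)\,ds.
\end{aligned}
$$
The last equality holds because the graph of $\varphi$ divides the rectangle $[0,\alpha]\times[0,x]$ into two regions whose areas are the two integrals. Now (11) and (1) give (5). ∎

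**Proof of Theorem 5.** Put $\beta=\lambda R$. For $k\ge2$ we have $\int\|u\|^k\nu_1(du)\le R^{k-2}V$, so comparing power series gives
$$
\kappa(\alpha)\le\frac w{\beta^2}\big(e^{\beta\alpha}-1-\beta\alpha\big).
$$
Take $y=\beta\xi'/(8T_2w)$ and $\alpha=\beta^{-1}\ln(1+y)$. Since $S\le NT_2$ and $x=NT_2wy/\beta$,
$$
S\kappa(\alpha)-\alpha x\le\frac{NT_2w}{\beta^2}\big(y-\ln(1+y)-y\ln(1+y)\big)=\frac{NT_2w}{\beta^2}\Gamma(y).
$$
Substituting in (11) gives (7). ∎

## Appendix C. Proof of Proposition 6

Let $Y_t$ be the compound Poisson process of rate 1 with equally likely jumps $\pm1$. Take $[T_1,T_2]=[1,2]$, $\xi=1/4$ and $N\ge512$.

In each example the process is symmetric with bounded jumps, and $\mathcal F=\{f\}$ with $f$ odd and of range $[-1,1]$. Thus $\mathrm E_tf=0$, $\Sigma_N^{(*)}=0$, $\mathcal N_r=1$ and $M=\infty$, and ZT's restrictions on $N$ and $\xi$ hold. On the event
$$
H=\{f(X_n)>1/2\text{ for all }n\},
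$$
we have $\frac12|\mathrm Ef-\mathrm E_Nf|>\xi$. It suffices to keep $\Pr(H)$ bounded away from zero while the claimed bound tends to zero. In examples 2–4 the samples are independent, and $N$ and the times are fixed.

1. Take $Z=Y$, $f=\sin$ and $\lambda=\pi=1$, with all observations on one path. Since $\sin1>1/2$, we have $\Pr(H)\ge\Pr\{Y_t=1\text{ on }[1,2]\}>0$ for every $N$. Write $\varphi=S\varphi_1$, where $\varphi_1$ does not depend on $N$. As $S\le2N$, the integral in (6) is at least $2N\int_0^{1/64}\varphi_1^{-1}(s)\,ds$, which tends to infinity with $N$.

2. Take $Z_t=K^{-1}Y_t(1,\dots,1)$ and $f(z)=\sin(z_1+\dots+z_K)$. Conditions (C1) and (C2) hold with $\lambda=1$ and $\pi=K^{-3}$, and $\Pr(H)>0$ does not depend on $K$. As $K\to\infty$,
$$
\varphi(\alpha)=S\big(\alpha/K+K^{-1/2}(e^{\alpha/\sqrt K}-1)\big)\to0
$$
for each $\alpha$. Hence the integral in (6) tends to infinity.

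3. Take $Z=sY$, $f(z)=\sin(z/s)$, $\lambda=1/s$ and $\pi=s^4$. Then $\Pr(H)>0$ does not depend on $s$, while $\lambda R=1$ and $w_0=(\alpha_0+1)s^2$. The exponent in ZT Theorem 12 is $Nw_0\Gamma(1/(64w_0))$. It tends to $-\infty$ as $s\to0$, because $\Gamma(y)/y\to-\infty$ as $y\to\infty$.

4. Take $Z=B+sY$, with $B$ an independent standard Brownian motion, and take $f=\sin$, $\lambda=\pi=1$ and $\alpha_0=s^2$. Restricting to the event that no jumps occur bounds $\Pr(H)$ below uniformly in $s$. Here $R=s$ and $w_0=2s^2$. The exponent is $2N\Gamma(1/(128s))$, which tends to $-\infty$ as $s\to0$. ∎
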